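\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\Pc}{P_{\mathrm{c}}}
\newcommand{\Pd}{P_{\mathrm{d}}}
\newcommand{\Etot}{E_{\mathrm{tot}}}

\title{\LARGE \bf A Short Proof of Realizability for Heterogeneous Battery Fleets with Common Power-to-Energy Ratios and Efficiencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A battery fleet can be scheduled as one composite battery only if its elements can deliver the resulting schedule. Elsaadany and Almassalkhi gave linear conditions under which a priority stack controller does so, with no element exceeding its limits or charging and discharging at once. Their theorem assumes symmetric power limits, common power-to-energy ratios and efficiencies, and closely matched initial states. This paper proves it in three short paragraphs with no auxiliary results. If one element both charged and discharged, every other element would run at full power, which the schedule forbids. An element also cannot gain on one that it already leads in normalized energy, so all elements stay near the fleet average. With adjusted linear constraints, the same proof covers asymmetric power limits and arbitrary initial states, still assuming common ratios and efficiencies.
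\end{abstract}

\section{Introduction}

Operators of large battery energy storage fleets prefer to optimize a few aggregate variables and divide the result among the elements afterwards. This requires a guarantee that the division is possible. A main obstacle is the non-convex complementarity constraint, which forbids an element to charge and discharge in the same time step.

Several lines of work address this obstacle. Some determine when complementarity can be dropped from a dispatch problem without changing its optimal value~\cite{Li2016,Liu2026}, while others use a convex restriction whose schedules are always deliverable~\cite{Nazir2023}. For fleets, greedy rules that rank the elements by their state are an established way to divide a power request~\cite{Evans2018,Zachary2020}.

The closest work combines such a rule, the priority stack controller (PSC), with a linear composite model. Elsaadany, Almassalkhi and Tindemans~\cite{Homogeneous} proved that this model is realizable for identical elements. Elsaadany and Almassalkhi~\cite[Theorem~1]{Heterogeneous} extended the guarantee to elements of different sizes. Both proofs obtain complementarity by counting the active elements. The first count uses integer rounding and needs equal ratings. The second uses two marginal elements, an inclusion--exclusion identity and a case distinction. Both proofs then obtain the energy limits from a recursion for the fleet-wide spread of the state of energy (SOE). We know of no other proof.

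This paper shows that the counting is unnecessary and that a one-sided bound on a fixed pair of elements can replace the spread recursion. The contributions are:
\begin{enumerate}
\item We give a short, self-contained proof of~\cite[Theorem~1]{Heterogeneous} under its original assumptions. Complementarity takes one sentence.
\item Keeping common power-to-energy ratios and efficiencies, we adapt the constraints to asymmetric power limits and arbitrary initial states. The result contains the main theorems of both~\cite{Homogeneous} and~\cite{Heterogeneous}.
\item We give two examples which show that, for the PSC with a short control step, the power margin cannot be reduced and the energy buffer is asymptotically tight for large fleets of identical elements.
\end{enumerate}
The model, the controller and Theorem~\ref{thm:main} are due to~\cite{Homogeneous,Heterogeneous}. Section~\ref{sec:comparison} identifies the ideas that we retain from their proofs.

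Section~\ref{sec:model} fixes the notation. Section~\ref{sec:disagg} states the controller and the theorem, Section~\ref{sec:ext} gives the extension and the examples, and Section~\ref{sec:conclusion} concludes. The whole proof of the theorem is in Appendix~\ref{app:main}.

\section{Composite Battery Modeling}\label{sec:model}

We use the model of~\cite{Heterogeneous}, which has a fast time scale for the elements and a slow one for the schedule.

\subsection{Battery Elements}
There are $N$ elements, each with positive power ratings, a positive capacity $E^i_{\max}$ and efficiencies $\eta^i_{\mathrm c},\eta^i_{\mathrm d}\in(0,1]$. Element $i$ starts from a given SOE $E^i(0)=E^i_0$. In every control step $l=0,\ldots,L-1$, of length $\delta t$, it must obey
\begin{subequations}\label{eq:element}
\begin{align}
&E^i(l+1)=E^i(l)+\delta t\bigl(\eta^i_{\mathrm c}\Pc^i(l)-\Pd^i(l)/\eta^i_{\mathrm d}\bigr),\label{eq:dyn}\\
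&0\le \Pc^i(l)\le P^i_{\mathrm c,\max},\quad 0\le \Pd^i(l)\le P^i_{\mathrm d,\max},\label{eq:power}\\
&\Pc^i(l)\Pd^i(l)=0,\label{eq:comp}\\
&0\le E^i(l+1)\le E^i_{\max}.\label{eq:energy}
\end{align}
\end{subequations}
The element \emph{charges} if $\Pc^i(l)>0$ and \emph{discharges} if $\Pd^i(l)>0$.

\subsection{Composite Battery}
The fleet has capacity $\Etot:=\sum_iE^i_{\max}$. It is scheduled over $K$ intervals of length $\Delta t=M\delta t$, where $M$ is a positive integer and $L=MK$. In interval $k$ it is asked for the powers $\Pc[k]$ and $\Pd[k]$, which means that
\begin{equation}\label{eq:sum}
\sum_i\Pc^i(l)=\Pc[k],\qquad \sum_i\Pd^i(l)=\Pd[k]
\end{equation}
must hold whenever $Mk\le l<M(k+1)$.

\begin{definition}[Realizability]
A schedule $\{\Pc[k],\Pd[k]\}_{k=0}^{K-1}$ is \emph{realizable} under a controller if the commands of that controller satisfy \eqref{eq:element} and \eqref{eq:sum} at every step.
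\end{definition}

\section{Composite Trajectory Disaggregation}\label{sec:disagg}

\subsection{Priority Stack Controller (PSC)}
Let $x_i(l):=E^i(l)/E^i_{\max}$ be the normalized SOE of element $i$. At each step, the PSC lists the elements from emptiest to fullest. It serves the charging request from the front of this list and the discharging request from the back, as in Algorithm~\ref{alg:psc}. Ties may be broken in any way, but both passes use the same list.

\begin{algorithm}
\caption{One step $l$ of the PSC~\cite{Heterogeneous}, with $k=\lfloor l/M\rfloor$}
\label{alg:psc}
\begin{algorithmic}[1]
\State List the elements by nondecreasing $x_i(l)$
\State $r\gets\Pc[k]$
\For{each $i$, from first to last}
  \State $\Pc^i(l)\gets\min\{P^i_{\mathrm c,\max},r\}$; \ $r\gets r-\Pc^i(l)$
\EndFor
\State $r\gets\Pd[k]$
\For{each $i$, from last to first}
  \State $\Pd^i(l)\gets\min\{P^i_{\mathrm d,\max},r\}$; \ $r\gets r-\Pd^i(l)$
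\EndFor
\State Compute every $E^i(l+1)$ from \eqref{eq:dyn}
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions on the Fleet}
The following assumptions of~\cite{Heterogeneous} apply to every element $i$:
\begin{enumerate}
\item \textbf{Symmetric power limits:} $P^i_{\mathrm c,\max}=P^i_{\mathrm d,\max}=:P^i_{\max}$.
\item \textbf{Common power-to-energy ratios:} $P^i_{\mathrm c,\max}=\alpha_{\mathrm c}E^i_{\max}$ and $P^i_{\mathrm d,\max}=\alpha_{\mathrm d}E^i_{\max}$.
\item \textbf{Common efficiencies:} $\eta^i_{\mathrm c}=\eta_{\mathrm c}$ and $\eta^i_{\mathrm d}=\eta_{\mathrm d}$.
\end{enumerate}
Define
\begin{equation}\label{eq:eps}
a:=\delta t\,\eta_{\mathrm c}\alpha_{\mathrm c},\qquad
b:=\delta t\,\alpha_{\mathrm d}/\eta_{\mathrm d},\qquad
\varepsilon:=a+b.
\end{equation}
Under Assumptions~2 and~3, one step at full charging power raises any $x_i$ by $a$, and one step at full discharging power lowers it by $b$.

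\subsection{Realizability for Heterogeneous Fleets}

\begin{theorem}[Elsaadany and Almassalkhi~\cite{Heterogeneous}]\label{thm:main}
Let Assumptions~1--3 hold, and let $|x_i(0)-x_j(0)|\le\varepsilon$ for all $i,j$. Put $E[0]=\sum_iE^i_0$. Suppose that $\Pc[k],\Pd[k]\ge0$ satisfy
\begin{subequations}\label{eq:model}
\begin{align}
&E[k+1]=E[k]+\Delta t\bigl(\eta_{\mathrm c}\Pc[k]-\Pd[k]/\eta_{\mathrm d}\bigr),\label{eq:cdyn}\\
&\Pc[k]+\Pd[k]\le\sum_iP^i_{\max}-\max_iP^i_{\max}\label{eq:cut}
\end{align}
for $k=0,\ldots,K-1$, and that
\begin{equation}\label{eq:buffer}
\varepsilon\le E[k]/\Etot\le1-\varepsilon
\end{equation}
\end{subequations}
for $k=0,\ldots,K$. Then the schedule is realizable under the PSC.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Relation to the Original Statement]
Our $x_i$ and $\varepsilon$ are the $\tilde E^i$ and $\tilde\varepsilon$ of~\cite{Heterogeneous}. The statement there also includes $\Pc[k],\Pd[k]\le\sum_iP^i_{\max}$, which \eqref{eq:cut} implies, and $\varepsilon<\frac12$, which the proof does not need. It leaves the ranges of $k$ implicit; ours are those of~\cite[Theorem~1]{Homogeneous}.
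\end{remark}

\subsection{Comparison with Earlier Proofs}\label{sec:comparison}
The proof starts from the fact that a greedy pass saturates each element before it gives power to the next. This is essentially the ordering property of~\cite{Heterogeneous}, and we derive it directly from Algorithm~\ref{alg:psc}.

\subsubsection{Element Complementarity}
The main simplification is to apply this fact in both directions from a single offending element. If that element charges, it forces all elements before it to full power. If it discharges, it forces all elements after it to full power. Doing both therefore violates \eqref{eq:cut}. This replaces the whole proof of~\cite[Proposition~1]{Heterogeneous}, including the active sets, their cardinalities, the marginal elements, inclusion--exclusion and the two cases. It also replaces the rounding argument of~\cite[Proposition~1]{Homogeneous}.

\subsubsection{Element Energy Limits}
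This part is a leaner form of the known argument. Comparing two elements, and interpolating the total energy between scheduling times, both come from~\cite[Proposition~2]{Homogeneous}. The same balancing principle is familiar from stride scheduling~\cite{Stride}. The proofs in~\cite{Homogeneous,Heterogeneous} bound each SOE difference from above and below and then maximize over the fleet at every step. We follow one signed difference through time and bound it only from above. Each pair then keeps its own initial condition, which the next section uses.

\section{Extension and Examples}\label{sec:ext}

\subsection{Relaxing Assumption 1 and the Initial Condition}
Let $\lambda_j:=E^j_{\max}/\Etot$ and $g_{ij}:=\max\{x_i(0)-x_j(0),\varepsilon\}$. Define the buffers
\begin{equation*}
\beta^+:=\max_i\sum_{j\ne i}\lambda_jg_{ij},\qquad
\beta^-:=\max_i\sum_{j\ne i}\lambda_jg_{ji}.
\end{equation*}

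\begin{prop}[Asymmetric Limits and Arbitrary Initial States]\label{prop:general}
Let Assumptions~2 and~3 hold. Let $\Pc[k],\Pd[k]\ge0$, and define $E[k]$ by $E[0]=\sum_iE^i_0$ and \eqref{eq:cdyn}. The schedule is realizable under the PSC if
\begin{subequations}
\begin{align}
&\frac{\Pc[k]}{\alpha_{\mathrm c}}+\frac{\Pd[k]}{\alpha_{\mathrm d}}\le\Etot-\max_iE^i_{\max},\label{eq:gcut}\\
&\beta^-\le E[k]/\Etot\le1-\beta^+\label{eq:gbuffer}
\end{align}
\end{subequations}
hold for $0\le k<K$ and $0\le k\le K$, respectively.
\end{prop}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

If the initial normalized SOEs differ by at most $\varepsilon$, then $\beta^\pm=(1-\min_i\lambda_i)\varepsilon<\varepsilon$. Under Assumption~1, \eqref{eq:gcut} is equivalent to \eqref{eq:cut}. For identical elements, it reads $\Pc[k]/P_{\mathrm c,\max}+\Pd[k]/P_{\mathrm d,\max}\le N-1$, which is the power constraint of~\cite{Homogeneous}. Proposition~\ref{prop:general} thus contains both Theorem~\ref{thm:main} and~\cite[Theorem~1]{Homogeneous}.

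\subsection{Tightness of the Power Margin}
Take any fleet satisfying Assumptions~1--3 with $\varepsilon\le\frac14$, and let $K=M=1$. Let element $m$ have the largest power rating. Choose initial normalized SOEs within $\varepsilon$ of each other, such that $E[0]=\Etot/2$ and $m$ is strictly the fullest element. For $0<\gamma\le P^m_{\max}$, request
\begin{equation*}
\Pc[0]=\sum_{j\ne m}P^j_{\max}+\gamma,\qquad \Pd[0]=\gamma.
\end{equation*}
Since $|E[1]-E[0]|\le\varepsilon\Etot$, condition \eqref{eq:buffer} holds. Condition \eqref{eq:cut} fails by only $2\gamma$, and element $m$ both charges and discharges. The right side of \eqref{eq:cut} therefore cannot be increased.

\subsection{Tightness of the Energy Buffer}
Take $N\ge3$ identical elements with symmetric rating $P_{\max}$ and $\varepsilon\le\frac13$, and let $K=M=1$. Start two elements at the normalized SOE $z:=1-(1-1/N)a$ and the others at $z-\varepsilon$. Request $\Pc[0]=(N-1)P_{\max}$ and $\Pd[0]=0$, which satisfies \eqref{eq:cut}. The fleet average rises from
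\begin{equation*}
z-(1-2/N)\varepsilon\ \ge\ 1-2\varepsilon\ \ge\ \varepsilon
\end{equation*}
to $1-(1-2/N)\varepsilon$. However, one of the two fuller elements charges at full power and reaches $z+a=1+a/N>1$. For these fleets, a buffer of $(1-2/N)\varepsilon$ in \eqref{eq:buffer} is thus too small, while $(1-1/N)\varepsilon$ suffices by Proposition~\ref{prop:general}.

\section{Conclusion}\label{sec:conclusion}
The realizability theorem of~\cite{Heterogeneous} follows directly from the order in which the PSC saturates the elements. With adjusted constraints, the same proof allows asymmetric power limits and arbitrary initial states. It still relies on common power-to-energy ratios and efficiencies, which make a full-power step the same for all elements in normalized units. Fleets without these two properties are left for future work.

\section{AI Usage Disclosure}
This paper, including its proofs and examples, was written by an AI system. No result relies on numerical computation.

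\appendix
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\emph{Power.} In each pass of Algorithm~\ref{alg:psc}, the remainder $r$ stays nonnegative and becomes zero as soon as an element receives less than its rating. By \eqref{eq:cut}, neither request exceeds the total rating, so $r$ ends at zero. This gives \eqref{eq:power}, \eqref{eq:sum} and the following fact:
\begin{quote}
$(\ast)$ If an element charges, all elements before it in the list charge at full power. If it discharges, all elements after it discharge at full power.
\end{quote}

\emph{Complementarity.} If element $i$ did both, then by $(\ast)$ every other element would run at full power, so $\Pc[k]+\Pd[k]>\sum_{j\ne i}P^j_{\max}$, contrary to \eqref{eq:cut}.

\emph{Energy.} Fix $i\ne j$. In a given step, let $c_i,d_i\in[0,1]$ be the fractions of its charging and discharging ratings that element $i$ uses. The lead $x_i-x_j$ changes by
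\begin{equation*}
a(c_i-c_j)+b(d_j-d_i)\le\varepsilon.
\end{equation*}
If the lead is positive, then $j$ is before $i$, and $(\ast)$ gives $c_i\le c_j$ and $d_j\le d_i$. So a positive lead never grows, and any other lead ends the step at $\varepsilon$ or less. Hence, for all $l$,
\begin{equation}\label{eq:lead}
x_i(l)-x_j(l)\le\max\{x_i(0)-x_j(0),\varepsilon\}.
\end{equation}
By hypothesis the right side is $\varepsilon$ for every pair, so each $x_i(l)$ is within $\varepsilon$ of the capacity-weighted average $\bar x(l):=\sum_jE^j(l)/\Etot$. By \eqref{eq:dyn}, \eqref{eq:sum} and \eqref{eq:cdyn}, the total $\sum_jE^j(l)$ moves linearly from $E[k]$ to $E[k+1]$ during interval $k$. Thus \eqref{eq:buffer} gives $\varepsilon\le\bar x(l)\le1-\varepsilon$, and so $0\le x_i(l)\le1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}
\begin{proof}
We follow Appendix~\ref{app:main}. By \eqref{eq:gcut}, the requests do not exceed the total ratings $\alpha_{\mathrm c}\Etot$ and $\alpha_{\mathrm d}\Etot$, so \eqref{eq:power}, \eqref{eq:sum} and $(\ast)$ hold as before. If element $i$ both charged and discharged, $(\ast)$ would give
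\begin{equation*}
\frac{\Pc[k]}{\alpha_{\mathrm c}}+\frac{\Pd[k]}{\alpha_{\mathrm d}}
=\sum_j(c_j+d_j)E^j_{\max}>\sum_{j\ne i}E^j_{\max},
\end{equation*}
contrary to \eqref{eq:gcut}. The derivation of \eqref{eq:lead} used neither Assumption~1 nor the initial condition. Therefore
\begin{equation*}
x_i(l)-\bar x(l)=\sum_{j\ne i}\lambda_j\bigl(x_i(l)-x_j(l)\bigr)\in[-\beta^-,\beta^+].
\end{equation*}
The same linear interpolation, now with \eqref{eq:gbuffer}, gives $\beta^-\le\bar x(l)\le1-\beta^+$. Hence $0\le x_i(l)\le1$.
\end{proof}

\begin{thebibliography}{8}

\bibitem{Li2016}
Z.~Li, Q.~Guo, H.~Sun, and J.~Wang, ``Sufficient conditions for exact relaxation of complementarity constraints for storage-concerned economic dispatch,'' {\em IEEE Transactions on Power Systems}, vol.~31, no.~2, pp.~1653--1654, 2016.

\bibitem{Liu2026}
S.~Liu, Z.~Li, and Y.~Guo, ``A necessary and sufficient condition for exact relaxation of energy storage power dispatch,'' arXiv:2607.21902, 2026.

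\bibitem{Nazir2023}
N.~Nazir and M.~Almassalkhi, ``Guaranteeing a physically realizable battery dispatch without charge-discharge complementarity constraints,'' {\em IEEE Transactions on Smart Grid}, vol.~14, no.~3, pp.~2473--2476, 2023.

\bibitem{Evans2018}
M.~P. Evans, S.~H. Tindemans, and D.~Angeli, ``Minimising unserved energy using heterogeneous storage units,'' arXiv:1807.09044, 2018.

\bibitem{Zachary2020}
S.~Zachary, S.~Tindemans, M.~Evans, J.~Cruise, and D.~Angeli, ``Scheduling of energy storage,'' arXiv:2006.16979, 2020.

\bibitem{Homogeneous}
M.~Elsaadany, M.~R. Almassalkhi, and S.~H. Tindemans, ``Linear aggregate model for realizable dispatch of homogeneous energy storage,'' {\em IEEE Control Systems Letters}, vol.~9, pp.~1267--1272, 2025. arXiv:2501.04508.

\bibitem{Heterogeneous}
M.~Elsaadany and M.~R. Almassalkhi, ``Making aggregations reliable: Realizability guarantees for battery fleets with heterogeneous power and energy limits,'' arXiv:2606.01562, 2026.

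\bibitem{Stride}
C.~A. Waldspurger and W.~E. Weihl, ``Stride scheduling: Deterministic proportional-share resource management,'' Technical Memorandum MIT/LCS/TM-528, MIT Laboratory for Computer Science, 1995.

\end{thebibliography}

\end{document}
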